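\documentclass[11pt, reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\bn}{\overline\nu}
\newcommand{\bmu}{\overline\mu}
\newcommand{\bH}{\overline H}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}

\title[Subexponentiality and infinitely divisible random matrices]{Subexponentiality, infinitely divisible random matrices and the Bercovici--Pata bijection}
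\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An infinitely divisible law on $[0,\infty)$ is joined to its free regular counterpart by the mean eigenvalue distributions $\mu_N$ of the random matrices of Benaych-Georges and Cabanal-Duvillard. We prove an Embrechts--Goldie--Veraverbeke theorem in every finite dimension: $\mu_N$ is tail equivalent to the L\'evy measure if and only if the latter belongs to an explicit class $\cS_N$. These classes start from the subexponential class and increase strictly with $N$. Assuming a finite moment of some order greater than two, we find the necessary and sufficient condition for the equivalence to be uniform in $N$. We also show that an infinitely divisible law on the real line, with finite variance and support unbounded above, is tail equivalent to its Bercovici--Pata image if and only if it is subexponential. No moment of lower order can replace the variance.
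\end{abstract}
\maketitle

\section{Introduction}

Sums of independent random matrices of rank one are among the basic models of random matrix theory. The product $W_NY_N$ of a Wishart matrix and a positive diagonal matrix, for instance, has the spectrum of such a sum, with weights determined by $Y_N$. When the weights are heavy tailed, one expects each large eigenvalue to be caused by a single large weight. This article determines when that is so.

For scalars the answer is the theorem of Embrechts, Goldie and Veraverbeke \cite{EGV}: an infinitely divisible law $\mu$ on $[0,\infty)$ has the tail of its L\'evy measure $\nu$ exactly when $\nu$ is subexponential. In the limit of large dimension, $\mu$ is replaced by the free regular law $\Lambda(\mu)$, where $\Lambda$ is the Bercovici--Pata bijection \cite{BP}. Building on \cite{HM}, Chakrabarty, Chakraborty and Hazra \cite{CCH} proved that $\Lambda(\mu)$ has a regularly varying tail if and only if $\nu$ has one, and that $\mu$, $\nu$ and $\Lambda(\mu)$ are then tail equivalent. They remarked that the agreement of the classical and free answers is not accidental. Kitagawa \cite{Kit} has since compared the two-sided tails of an arbitrary freely infinitely divisible law and its L\'evy measure, up to a dilation arbitrarily close to one. This gives tail equivalence under consistent variation. He also studies the generalized moments preserved by $\Lambda$. Hein\"avaara \cite{Hei} compares classical and free convolutions of compactly supported laws on functions with nonnegative fourth derivative. For infinitely divisible vectors of a fixed dimension, regular variation is treated in \cite{HL}.

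The classical and the free law are the two ends of one sequence. Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD} attached to $\mu$ an infinitely divisible $N\times N$ random matrix, whose mean eigenvalue distribution $\mu_N$ satisfies $\mu_1=\mu$ and $\mu_N\to\Lambda(\mu)$. Three questions arise. What replaces subexponentiality in dimension $N$? When is the tail of the limiting spectral distribution a valid approximation for all dimensions at once? And which tails does $\Lambda$ preserve?

Theorem~\ref{thm:finite} answers the first question for laws on $[0,\infty)$, with no moment assumption. The tails of $\mu_N$ and $\nu$ are equivalent if and only if $\nu$, or equivalently $\mu_N$, passes an integral test involving two jumps. The resulting class $\cS_N$ grows strictly with $N$ (Corollary~\ref{cor:strict}), so every positive integer is the first dimension in which tail equivalence holds for some law. Theorem~\ref{thm:uniform} answers the second question for laws on $[0,\infty)$ with a moment of order greater than two: the equivalence is uniform in $N$ exactly when the same test is passed uniformly. Lognormal and heavy Weibull tails pass it. There are, however, subexponential laws with all moments for which equivalence holds in every dimension, and in the free limit, but not uniformly. For regularly varying tails, uniformity needs no moment assumption (Corollary~\ref{cor:rv}). This accounts for the agreement observed in \cite{CCH}.

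Theorem~\ref{thm:BP} answers the third question for infinitely divisible laws on $\R$ with finite variance and support unbounded above: $\Lambda$ preserves the right tail of such a law if and only if the law is subexponential. Example~\ref{ex:variance} shows that this fails under any lower moment.

Section~\ref{sec:prelim} introduces the matrices and the classes $\cS_N$. The three theorems are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:cors} contains consequences and examples. The standard facts that are used are listed in the Appendix as (A1)--(A5).

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and basic definitions}
For a measure $\rho$ on $\R$ we write $\overline\rho(x)=\rho(x,\infty)$, and we only consider measures with $\overline\rho(1)<\infty$. Asymptotic relations refer to $x\to\infty$, and $C$ denotes a finite constant that may change from line to line. The measure $\rho$ is \emph{long-tailed}, written $\rho\in\cL$, if $\overline\rho>0$ and $\overline\rho(x+1)\sim\overline\rho(x)$. The \emph{normalization} of $\rho$ is the probability measure $\rho|_{(1,\infty)}/\overline\rho(1)$. We call $\rho$ \emph{subexponential} if $\overline\rho>0$ and its normalization $H$ satisfies $\overline{H*H}\sim2\bH$.

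For a Hermitian matrix $A$, let $n(x;A)$ be the number of its eigenvalues greater than $x$. The letters $P,P_1,P_2,\dots$ stand for independent projections $uu^*$, with $u$ uniform on the unit sphere of $\mathbb C^N$. The variable $T=\Tr P_1P_2$ satisfies $\Pp(T>s)=(1-s)^{N-1}$ for $0\le s<1$.

\subsection{Classical infinite divisibility and known results}
The following theorem is due to \cite{EGV} on the half-line, where the condition $\nu\in\cL$ can be dropped from (c). For the real line see \cite{Pakes,Wat}.

\begin{theorem}\label{thm:classical}
Let $\mu$ be infinitely divisible on $\R$ with L\'evy measure $\nu$. The following are equivalent: \textup{(a)} $\mu$ is subexponential; \textup{(b)} $\nu$ is subexponential; \textup{(c)} $\nu\in\cL$ and $\bmu\sim\bn$.
\end{theorem}

\subsection{Free regular laws and their matrix models}\label{sub:model}
The law $\Lambda(\mu)$ is the freely infinitely divisible law whose free characteristic triplet is the classical triplet of $\mu$. Let $\mu$ be infinitely divisible on $[0,\infty)$, with drift $\eta'\ge0$ and L\'evy measure $\nu$ on $(0,\infty)$, so that $\int(1\wedge a)\,\nu(da)<\infty$. Then $\mu_\infty:=\Lambda(\mu)$ is free regular, with free cumulant transform
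\[
\eta'z+\int\Big(\frac1{1-za}-1\Big)\nu(da).
\]
Unless stated otherwise, \emph{$\mu$ is such a law and $\nu$ has unbounded support}.

Let $(x_i)$ be the points, called jumps, of a Poisson process of intensity $N\nu$, independent of $(P_i)$. Define
\[
M_N=\eta'I+\sum_ix_iP_i,\qquad \bmu_N(x)=\frac1N\,\E\,n(x;M_N).
\]
This is the model of \cite{BG,CD}. We have $\mu_1=\mu$, and by those papers $\mu_N\to\mu_\infty$ weakly. For $K\ge1$ we put $M_N^K=\sum_{x_i>K}x_iP_i$ and denote its mean eigenvalue distribution by $\mu_N^K$.

\subsection{Subexponentiality in dimension $N$}
Let $k_N(x;a,b)=\Pp(\|aP_1+bP_2\|>x)$. This function is symmetric and nondecreasing in $a,b\ge0$. The norm in question is the larger root of $(\lambda-a)(\lambda-b)=abT$. Hence, for $0<a,b\le x$,
\begin{equation}\label{eq:kernel}
k_N(x;a,b)=\Big(1-\frac{(x-a)(x-b)}{ab}\Big)^{N-1}\one_{\{a+b>x\}}
=\Big(\frac{x(a+b-x)}{ab}\Big)^{N-1}\one_{\{a+b>x\}}.
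\end{equation}
Two consequences will be used repeatedly:
\begin{align}
k_N(x;a,b)&\ge2^{1-N}&&\text{if }0<a,b\le x\text{ and }b\ge2(x-a),\label{eq:klow}\\
Nk_N(x;a,b)&\le\frac{ab}{(x-a)(x-b)}\le\frac{ax}{x-a}\le2a^2&&\text{if }1\le a,b\le x-1.\label{eq:kup}
\end{align}
The first inequality in \eqref{eq:kup} is $Ns(1-s)^{N-1}\le1$, and the last follows from $ax/(x-a)=a+a^2/(x-a)$.

\begin{definition}
Put
\[
J_N^\rho(x)=N\iint_{(1,x-1]^2}k_N(x;a,b)\,\rho(da)\rho(db).
\]
We write $\rho\in\cS_N$ if $\rho\in\cL$ and $J_N^\rho(x)=o(\overline\rho(x))$. We abbreviate $J_N^\nu$ to $J_N$.
\end{definition}

\begin{remark}\label{rem:def}
If $\overline\rho>0$, then $\rho\in\cS_N$ is equivalent to the single condition
\begin{equation}\label{eq:single}
\iint_{(1,x]^2}k_N(x;a,b)\,\rho(da)\rho(db)=o(\overline\rho(x)).
\end{equation}
Indeed, by \eqref{eq:klow} the integral is at least $2^{1-N}\rho(x-1,x]\,\rho(2,x]$, so \eqref{eq:single} forces $\rho\in\cL$. For $\rho\in\cL$ the strips $a\in(x-1,x]$ and $b\in(x-1,x]$ are negligible. In turn, \eqref{eq:single} says that
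\[
\Pp(\|X_1P_1+X_2P_2\|>x)\sim2\,\Pp(X_1>x)
\]
for $X_1,X_2$ drawn independently from the normalization of $\rho$. Thus $\cS_1$ is the subexponential class, and $\cS_N\subset\cS_{N+1}$ by \eqref{eq:kernel}.
\end{remark}

\section{Main results and their proofs}\label{sec:main}

The first result extends the theorem of \cite{EGV}, which is the case $N=1$, to all finite dimensions.

\begin{theorem}\label{thm:finite}
Let $\mu$ be infinitely divisible on $[0,\infty)$, with L\'evy measure $\nu$ of unbounded support, and let $1\le N<\infty$. The following statements are equivalent:
\begin{enumerate}
\item $\mu_N\in\cS_N$;
\item $\nu\in\cS_N$;
\item $\bmu_N(x)\sim\bn(x)$.
\end{enumerate}
\end{theorem}

The proof requires three lemmas. The first disposes of the small jumps, uniformly in the dimension.

\begin{lemma}\label{lem:small}
Let $H\in\cL$ be a probability measure on $(1,\infty)$, and let $K,R\ge1$ and $\varepsilon>0$. There is $A<\infty$, not depending on $N$, such that if $\bmu_N^K\le R\bH$ on $[1,\infty)$, then
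\[
\bmu_N(x)\le\bmu_N^K(x-A)+\varepsilon\bH(x)\qquad\text{for all }x.
\]
\end{lemma}

\begin{proof}
Let $B=\sum_{x_i\le K}x_iP_i$. Since $\E(NT)^j\le j!$, we have $\E e^{aNT/(2K)}-1\le a/K$ for $a\le K$. Thus, for a unit vector $v$,
\[
\E e^{Nv^*Bv/(2K)}\le e^{Nc_K},\qquad c_K=K^{-1}\int_{(0,K]}a\,\nu(da).
\]
The unit sphere has a $1/4$-net with at most $81^N$ points, and $\|B\|\le2\max v^*Bv$ over this net. Hence
\[
\Pp(\|B\|>2y)\le\exp\{N(5+c_K-y/(2K))\}.
\]
So $V=\eta'+\|B\|$ satisfies $\sup_N\E e^{2cV}<\infty$ for some $c>0$. By (A1) and independence, $\bmu_N(x)\le\E\,\bmu_N^K(x-V)$. The event $\{V\le A\}$ contributes at most $\bmu_N^K(x-A)$. The bound $\bmu_N^K\le R\bH$ holds on all of $\R$, so by (A4) the complement contributes at most $CR\,\bH(x)\,\E[e^{cV};V>A]$. This is below $\varepsilon\bH(x)$ for large $A$.
\end{proof}

The next lemma reduces the norm of a sum of rank one matrices to sums of independent scalars.

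\begin{lemma}\label{lem:pivot}
Let $a_1,\dots,a_n>0$ and $x\ge0$, and let $T_i$ be independent copies of $T$. Then
\[
\Pp\Big(\Big\|\sum_{i=1}^na_iP_i\Big\|>x\Big)\le2^{(N-1)(n-1)}\sum_{j=1}^n\Pp\Big(a_j+\sum_{i\ne j}a_iT_i>x\Big).
\]
\end{lemma}

\begin{proof}
The case $N=1$ is trivial. Let $N\ge2$, $B=\sum a_iP_i$, $S=\sum a_i$ and $\xi_{ij}=1-\Tr P_iP_j$. If $\|B\|>x$, then $S>x$ and
\[
\sum_j\frac{a_j}S\sum_{i\ne j}a_i\xi_{ij}=\frac{S^2-\Tr B^2}S<\frac{S^2-x^2}S\le2(S-x).
\]
Therefore $\sum_{i\ne j}a_i\xi_{ij}/2<S-x$ for some $j$. For fixed $j$, the $\xi_{ij}$, $i\neq j$, are independent with density $(N-1)s^{N-2}$ on $(0,1)$. The density of $\xi_{ij}/2$ is at most $2^{N-1}$ times that of $\xi_{ij}$. Finally, $\sum_{i\ne j}a_i\xi_{ij}<S-x$ is the same as $a_j+\sum_{i\ne j}a_i(1-\xi_{ij})>x$.
\end{proof}

Write $\nu_K=\nu|_{(K,\infty)}$, and let $\gamma_K$ be the image of $\nu_K\otimes\mathrm{Law}(T)$ under multiplication.

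\begin{lemma}\label{lem:conv}
Let $H\in\cS_N$ be a probability measure on $(1,\infty)$.
\begin{enumerate}
\item If $\overline\rho\le C_0\bH$ on $[1,\infty)$, there are numbers $\delta_K$, tending to $0$ as $K\to\infty$, with
\begin{equation}\label{eq:twobig}
\iint_{(K,\infty)^2}k_N(x;a,b)\,\rho(da)\rho(db)\le\delta_K\bH(x),\qquad x\in\R.
\end{equation}
If moreover $\overline\rho\sim c\bH$ with $c>0$, then $\rho\in\cS_N$.
\item If $\bn\le C_0\bH$ on $[1,\infty)$, there are $C_1<\infty$ and $\delta_K\to0$ such that, on $\R$ and for all $K\ge1$, $n\ge2$,
\begin{equation}\label{eq:kesten}
\overline{H*\gamma_K^{*(n-1)}}\le C_1^{n-1}\bH,\qquad
\overline{\nu_K*\gamma_K^{*(n-1)}}\le\delta_KC_1^{n-2}\bH .
\end{equation}
\item There is $C<\infty$ such that $\bH(a)^n\le C^n\bH(na/2)$ for all $a\ge1$ and $n\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $k_N$ is nondecreasing in each of $a,b$, we may replace $\rho$ by $H$ in \eqref{eq:twobig} at the cost of a factor $C_0^2$. Separating the pairs with $a\vee b>x-1$ gives
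\begin{equation}\label{eq:HH}
\iint_{(K,\infty)^2}k_N\,dH\,dH\le2\bH(K)\bH(x-1)+\one_{\{x>K+1\}}J_N^H(x),
\end{equation}
and \eqref{eq:twobig} follows. If $\overline\rho\sim c\bH$, then $\rho\in\cL$ and
$J_N^\rho(x)/N\le2\overline\rho(1)\rho(x-K,x]+\delta_K\bH(x)$. Letting $x\to\infty$ and then $K\to\infty$ shows that $\rho\in\cS_N$.

(2) Testing $aP_2+bP_1$ on the range of $P_1$ shows that $\Pp(b+aT>x)\le k_N(x;a,b)$. So \eqref{eq:twobig} gives $\overline{\nu_K*\gamma_K}\le\delta_K\bH$, and \eqref{eq:HH} with $K=1$ gives $\overline{H*\gamma_K}\le C_1\bH$. An inequality between tails that holds on all of $\R$ is preserved by convolution. Iterating yields \eqref{eq:kesten}.

(3) Apply the first inequality of \eqref{eq:kesten} with $\nu=H$ and $K=1$, and keep only the event that all $n$ sizes exceed $a$ and all $T_i$ exceed $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
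We have $\|M_N\|>x$ if some jump exceeds $x$. The same is true if exactly two jumps exceed $1$, both are at most $x$, and their two terms have a sum of norm greater than $x$. These events are disjoint, so
\begin{equation}\label{eq:lowfixed}
N\bmu_N(x)\ge1-e^{-N\bn(x)}+\frac{N^2}2e^{-N\bn(1)}\iint_{(1,x]^2}k_N\,d\nu\,d\nu .
\end{equation}
Thus $\liminf\bmu_N/\bn\ge1$ always, and (3) implies (2) by Remark~\ref{rem:def}. Statements (2) and (3) together imply (1), by Lemma~\ref{lem:conv}(1).

It remains to deduce (3) from each of (1) and (2). Let $H$ be the normalization of $\mu_N$ in the first case and of $\nu$ in the second. In both cases $H\in\cS_N$ and $\bn\le C_0\bH$ on $[1,\infty)$. Condition on the number $n$ of jumps exceeding $K$. For $x\ge0$, the terms $n\le1$ contribute at most $\bn(x)$ to $\bmu_N^K(x)$. For the others, use $n(x;B)\le N\one_{\{\|B\|>x\}}$, Lemma~\ref{lem:pivot} and \eqref{eq:kesten}:
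\[
\bmu_N^K(x)\le\bn(x)+\sum_{n\ge2}\frac{N^n}{n!}\,n\,2^{(N-1)(n-1)}\delta_KC_1^{n-2}\bH(x)=\bn(x)+C\delta_K\bH(x).
\]
Choose $K$ large and apply Lemma~\ref{lem:small}. Since $H\in\cL$, for every $\varepsilon>0$ there is $A$ such that
\[
\bmu_N(x)\le\bn(x-A)+\varepsilon\bH(x)\qquad\text{for large }x.
\]
Under (2) this gives $\limsup\bmu_N/\bn\le1$ because $\nu\in\cL$. Under (1) it reads $\bn(x)\ge(1-\varepsilon/\bmu_N(1))\bmu_N(x+A)$, which gives the same conclusion because $\mu_N\in\cL$.
\end{proof}

The constants in this proof grow very fast with $N$. Nevertheless, configurations of two jumps also decide the question of uniformity.

\begin{theorem}\label{thm:uniform}
Let $\mu$ and $\nu$ be as in Theorem~\ref{thm:finite}, and assume that $\int_1^\infty a^p\,\nu(da)<\infty$ for some $p>2$. For each integer $N_0\ge1$ the following statements are equivalent:
\begin{enumerate}
\item $\displaystyle\lim_{x\to\infty}\ \sup_{N_0\le N\le\infty}\Big|\frac{\bmu_N(x)}{\bn(x)}-1\Big|=0$;
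\item $\nu\in\cL$ and $\displaystyle\sup_{N_0\le N<\infty}J_N(x)=o(\bn(x))$.
\end{enumerate}
\end{theorem}

Put $v_K=\int_{(K,\infty)}a^2\,\nu(da)$. We begin with lower bounds.

\begin{lemma}\label{lem:lower}
For $N<\infty$ and $0<h<x$,
\begin{equation}\label{eq:gram}
\bmu_N(x-h)\ge\bn(x)\big(1-(x/h)^2\bn(x)\big).
\end{equation}
If $v_1<\infty$, there is $c>0$ such that, uniformly in $N<\infty$,
\begin{equation}\label{eq:gram2}
\bmu_N(x-1)\ge(1-o(1))\big(\bn(x)+cJ_N(x)\big).
\end{equation}
\end{lemma}

\begin{proof}
For unit vectors $w_1,\dots,w_l$, the nonzero eigenvalues of $\sum w_iw_i^*$ are those of the Gram matrix. Comparing the Gram matrix with the identity in the Hilbert--Schmidt norm gives
\begin{equation}\label{eq:HS}
n\Big(x-h;\,x\sum_{i=1}^lw_iw_i^*\Big)\ge l-\frac{x^2}{h^2}\sum_{i\ne j}|\langle w_i,w_j\rangle|^2 .
\end{equation}
Applying this to the jumps exceeding $x$ and taking expectations proves \eqref{eq:gram}.

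For \eqref{eq:gram2}, mark each jump in $(1,x-1]$ independently with probability $\delta=\min(1,1/(8v_1))$. A \emph{cluster} is either one jump exceeding $x$, or an unordered pair of marked jumps with $\|x_iP_i+x_jP_j\|>x$. The matrix of a cluster dominates $xww^*$, where $w$ is its top unit eigenvector. By the Mecke formula the mean number of clusters is $Nq$, where $q=\bn(x)+\delta^2J_N(x)/2$.

Discard every pair that shares a jump with another pair. By \eqref{eq:kup}, the mean number discarded is at most
\[
N\delta^3\int_{(1,x-1]}\Big(N\int_{(1,x-1]}k_N(x;a,b)\,\nu(da)\Big)^2\nu(db)\le2v_1\delta^3NJ_N(x)\le\tfrac14\delta^2NJ_N(x).
\]
By the Mecke formula and unitary invariance, the sum of $|\langle w,w'\rangle|^2$ over all ordered pairs of disjoint clusters has mean $(Nq)^2/N$. Applying \eqref{eq:HS} to the remaining clusters, we get
\[
\bmu_N(x-1)\ge\bn(x)+\tfrac14\delta^2J_N(x)-x^2q^2 .
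\]
One member of each pair exceeds $x/2$, so $J_N(x)\le4v_1\bn(x/2)$ by \eqref{eq:kup}. Hence $x^2q\to0$ uniformly in $N$, and \eqref{eq:gram2} follows.
\end{proof}

For the upper bound we must rule out the joint action of many large eigenvalues. We use the Golden--Thompson method of Ahlswede and Winter \cite{AW} on an exterior power, together with the truncation of Fuk and Nagaev \cite{FN}.

\begin{lemma}\label{lem:exterior}
Let $U\subset(0,\infty)$ be a bounded interval, and let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $\sum_{x_i\in U}x_iP_i$. For $\theta\ge0$ and $1\le k\le N$,
\[
\E\sum_{j_1<\dots<j_k}e^{\theta(\lambda_{j_1}+\dots+\lambda_{j_k})}\le\binom Nk\exp\Big\{k\int_U(e^{\theta a}-1)\,\nu(da)\Big\}.
\]
\end{lemma}

\begin{proof}
Let $\widehat A$ denote the action of $A$ as a derivation on $\bigwedge^k\mathbb C^N$. It is linear in $A$, and its eigenvalues are the sums of $k$ eigenvalues of $A$ with distinct indices. In particular $\widehat P$ is a projection with mean $(k/N)I$. By (A2), for a fixed Hermitian $B$,
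\[
\E\Tr e^{B+\theta a\widehat P}\le\Big(1+\frac kN(e^{\theta a}-1)\Big)\Tr e^B .
\]
If $\nu(U)<\infty$, condition on the jumps, remove them one at a time, and use $\E\prod(1+g(x_i))=\exp(N\int g\,d\nu)$. The general case follows by monotone convergence.
\end{proof}

\begin{lemma}\label{lem:crowd}
Suppose that $\nu\in\cS_{N_0}$ and $\int_1^\infty a^p\nu(da)<\infty$ with $p>2$. There are an integer $L\ge1$ and $C<\infty$ such that, for all $N$ and all $t\ge1$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $M_N^1$ satisfy
\begin{equation}\label{eq:good}
\sum_{j>L}\lambda_j^2\,\one_{\{\lambda_j>t/2\}}\le\frac N{64}
\end{equation}
outside an event of probability at most $C\bn(2t)$.
\end{lemma}

\begin{proof}
Let $H$ be the normalization of $\nu$, let $Q=-\log\bH$, and for $y\ge e$ set
\[
\chi(y)=\inf_{\theta\ge0}\exp\Big\{-\theta y+\int_{(1,y]}(e^{\theta a}-1)\,\nu(da)\Big\}.
\]
If $\theta=p\,y^{-1}\log y$, then $e^{\theta a}\le a^p$ for $e\le a\le y$. Hence $\chi(y)\le Cy^{-p}$.

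Next, Lemma~\ref{lem:conv}(3) with $n=\lceil2y/a\rceil$ gives $Q(y)\le(3y/a)(Q(a)+C)$ for $1\le a\le y$. If $\theta=Q(y)/(6y)$, it follows that $e^{\theta a}\le C\bH(a)^{-1/2}$. The last function is $H$-integrable, since $H[a,\infty)\le C\bH(a)$ and $\int H[a,\infty)^{-1/2}H(da)\le2$. Hence also $\chi(y)\le C\bn(y)^{1/6}$.

Fix $r\in(2,p)$ and put $c=(1-r/p)/6$. Interpolating the two bounds on $\chi$, and using $\bn(y)\le Cy^{-p}$, we obtain
\[
e\,y^r\max\{\bn(y),\chi(y)\}\le C\bn(y)^c\le1
\]
for large $y$. Let $\ell=\lceil9/c\rceil$ and $k=k(y)=\max(\ell,\lceil Ny^{-r}\rceil)$. If $n(y;M_N^1)\ge2k$, then by (A1) either at least $k$ jumps exceed $y$, or the matrix built from the jumps in $(1,y]$ has at least $k$ eigenvalues above $y$. The Poisson tail bound and Lemma~\ref{lem:exterior} give, for large $y$,
\[
\Pp\big(n(y;M_N^1)\ge2k\big)\le\Big(\frac{eN\bn(y)}k\Big)^k+\Big(\frac{eN\chi(y)}k\Big)^k\le C\bn(y)^9\le Cy^{-p}\,\bn(4y).
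\]
The last step is Lemma~\ref{lem:conv}(3) with $n=8$.

Let $t$ be large and sum this over $y_i=2^it/2$, $i\ge0$. Outside an event of probability at most $C\bn(2t)$, we have $n(y_i;M_N^1)<2k(y_i)$ for all $i$. Take $L=2\ell$. For each $i$, either $n(y_i;M_N^1)\le L$ or $n(y_i;M_N^1)\le4Ny_i^{-r}$. The sum in \eqref{eq:good} is then at most $16N\sum_iy_i^{2-r}$, which is below $N/64$ for large $t$. Bounded values of $t$ are covered by increasing $C$.
\end{proof}

The main step is the following self-improving estimate. Write $J^*=\sup_{N_0\le N<\infty}J_N$.

\begin{lemma}\label{lem:boot}
Under the assumptions of Lemma~\ref{lem:crowd} there are $N_1,C_2<\infty$ with the following property. If $N\ge N_1$, $K\ge1$, $x\ge K+2$ and $\bmu_N^K\le R\,\bn$ on $[1,x]$, then
\begin{equation}\label{eq:boot}
\bmu_N^K(x+1)\le\bn(x-1)+C_2(1+R)\big(v_K\bn(x-1)+J^*(x)\big).
\end{equation}
\end{lemma}

\begin{proof}
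Take $N_1=\max(4L,32N_0)$ and put $N'=\lceil N/32\rceil\ge N_0$. Give the jumps independent uniform arrival times in $[0,1]$, and let $A_s$ be the part of $M_N^K$ that has arrived by time $s$. Let
\[
\Delta_{s,a}(y)=n(y;A_s+aP)-n(y;A_s)\in\{0,1\}.
\]
Adding up the increments of $n(y;A_s)$, applying the Mecke formula and averaging over $y\in[x,x+1]$, we find
\begin{equation}\label{eq:comp}
\bmu_N^K(x+1)\le\bn(x-1)+\int_0^1\!\!\int_{(K,x-1]}\E\int_x^{x+1}\Delta_{s,a}(y)\,dy\ \nu(da)\,ds .
\end{equation}

Fix $s$ and $a\in(K,x-1]$, and put $t=x-a\ge1$. Condition on $A_s$, and let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be its eigenvalues. Since $A_s\le M_N^1$, they satisfy \eqref{eq:good} outside an event of probability at most $C\bn(2t)$. Assume that they do.

In an eigenbasis of $A_s$, the diagonal entries of $P$ can be written as $E_j/\sum_iE_i$, with independent standard exponential variables $E_j$. By (A1), for almost every $y$, $\Delta_{s,a}(y)=1$ means that
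\begin{equation}\label{eq:secular}
\sum_jE_j\Big(\frac a{y-\lambda_j}-1\Big)>0 .
\end{equation}
For $\lambda_j\le x-1$ and $y\ge x$ we have
\[
\frac a{y-\lambda_j}-1\le\frac{\lambda_j-t}{x-\lambda_j}=\frac tx(z_j-1),\qquad\text{where }z_j=\frac{a\lambda_j}{(x-a)(x-\lambda_j)} .
\]
Here $z_j\le1/2$ if $\lambda_j\le t/2$, and $z_j>1$ exactly when $\lambda_j>t$. Put
\[
\Gamma=\sum_{\lambda_j\le t/2}E_j,\qquad I_1=\{j:t<\lambda_j\le x-1\},\qquad I_2=\{j:x-1<\lambda_j\le x+1\}.
\]
By \eqref{eq:good}, at most $L+N/16$ eigenvalues exceed $t/2$, so $\Gamma$ has at least $N/2$ terms. For $y\in[x,x+1]$, the indices outside these three groups contribute nonpositive terms to \eqref{eq:secular}. Hence \eqref{eq:secular} implies
\begin{equation}\label{eq:alt}
\sum_{j\in I_1}(z_j-1)E_j>\frac\Gamma4\qquad\text{or}\qquad\frac{ax}t\sum_{j\in I_2}\frac{E_j}{y-\lambda_j}>\frac\Gamma4 .
\end{equation}

By Boole's identity (A3), the set of real $y$ satisfying the second inequality has measure $4ax(t\Gamma)^{-1}\sum_{I_2}E_j$. Since $\E\Gamma^{-1}\le4/N$ and $ax/t\le2a^2$, its conditional mean is at most $32a^2n(x-1;A_s)/N$.

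The first inequality requires $I_1\ne\emptyset$. Let $z=\max_{I_1}z_j$ and $d=z-1$. By \eqref{eq:kup}, with the two variables exchanged, $z_j\le2\lambda_j^2$ on $I_1$. Also $(z_j-1)/d\le z_j/z\le1$. So \eqref{eq:good} gives $\sum_{I_1}(z_j-1)/d\le L+N/(32z)$. Apply the exponential Chebyshev inequality with parameter $1/(2d)$. The first inequality in \eqref{eq:alt} has conditional probability at most
\[
\Big(1+\frac1{8d}\Big)^{-N/2}\prod_{j\in I_1}\Big(1-\frac{z_j-1}{2d}\Big)^{-1}
\le\Big(1-\frac1z\Big)^{N/16}e^{L+N/(32z)}\le e^L\Big(1-\frac1z\Big)^{N/32}.
\]
We used $(1+1/(8d))^8\ge1+1/d$ and $(1-v/2)^{-1}\le e^v$ for $0\le v\le1$. By \eqref{eq:kernel}, the last bound is at most $e^L\sum_jk_{N'}(x;a,\lambda_j\wedge(x-1))$.

Both estimates are nondecreasing in the eigenvalues, and $A_s\le M_N^K$. Taking expectations,
\begin{equation}\label{eq:three}
\E\int_x^{x+1}\Delta_{s,a}\,dy\le C\bn(2(x-a))+32a^2\bmu_N^K(x-1)+e^LN\int k_{N'}\big(x;a,b\wedge(x-1)\big)\,\mu_N^K(db).
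\end{equation}
We integrate the three terms against $\nu(da)$ over $(K,x-1]$. By \eqref{eq:klow}, the first gives at most
$C\big(2^{N_0}J_{N_0}(x)+\bn(K)\bn(x-1)\big)$, and $\bn(K)\le v_K$. The second gives at most $32Rv_K\bn(x-1)$. In the third, the integrand is a nondecreasing function of $b$ that vanishes on $[0,1]$ and is constant on $[x-1,\infty)$. We may therefore replace $\mu_N^K$ by $R\nu$. Using $N\le32N'$ and \eqref{eq:kup}, this term gives at most
\[
32e^LR\big(J_{N'}(x)+2v_K\bn(x-1)\big).
\]
Inserting these bounds in \eqref{eq:comp} proves \eqref{eq:boot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Assume (1). Theorem~\ref{thm:finite} gives $\nu\in\cL$, so $\bmu_N(x-1)\sim\bn(x)$ uniformly in $N\ge N_0$. Now (2) follows from \eqref{eq:gram2}.

Assume (2). Then $\nu\in\cS_N$ for all $N\ge N_0$, and Theorem~\ref{thm:finite} covers the finitely many $N$ with $N_0\le N<N_1$. The uniform lower bound is \eqref{eq:gram} with $h=1$. For the upper bound let $N_1\le N<\infty$. Choose $K_0$ with $C_2v_{K_0}\le1/8$, and then $x_0\ge K_0+2$ such that
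\[
\bn(x-1)\le2\bn(x+1)\quad\text{and}\quad C_2J^*(x)\le\bn(x+1)/4\qquad\text{for }x\ge x_0 .
\]
Put $R=\max(5,1/\bn(x_0+1))$. The inequality $\bmu_N^{K_0}\le R\bn$ is trivial on $[1,x_0+1]$. If it holds on $[1,x]$ with $x\ge x_0$, then \eqref{eq:boot} gives
\[
\bmu_N^{K_0}(x+1)\le\big(2+(1+R)/2\big)\bn(x+1)\le R\,\bn(x+1).
\]
By induction over unit intervals it holds on $[1,\infty)$.

Since $M_N^K\le M_N^{K_0}$, the same $R$ serves for every $K\ge K_0$. A second application of \eqref{eq:boot} shows that
\[
\limsup_{x\to\infty}\ \sup_{N_1\le N<\infty}\frac{\bmu_N^K(x)}{\bn(x)}\le1+C_2(1+R)v_K .
\]
By Lemma~\ref{lem:small} and $\nu\in\cL$, the same bound holds with $\mu_N$ in place of $\mu_N^K$. Letting $K\to\infty$ settles all finite $N$. Finally, weak convergence gives
\begin{equation}\label{eq:port}
\limsup_{N\to\infty}\bmu_N(x+1)\le\bmu_\infty(x)\le\liminf_{N\to\infty}\bmu_N(x),
\end{equation}
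which settles $N=\infty$.
\end{proof}

We now compare a law directly with its free counterpart. In the first part of the next theorem, negative jumps and a Gaussian component are allowed.

\begin{theorem}\label{thm:BP}
Let $\mu$ be an infinitely divisible law on $\R$ with finite variance, L\'evy measure $\nu$, and support unbounded above.
\begin{enumerate}
\item $\overline{\Lambda(\mu)}(x)\sim\bmu(x)$ if and only if $\mu$ is subexponential.
\item Suppose that $\mu$ is carried by $[0,\infty)$ and $\nu$ has unbounded support. Then, for $1\le N<\infty$, $\overline{\Lambda(\mu)}(x)\sim\bmu_N(x)$ if and only if $\nu\in\cS_N$.
\end{enumerate}
\end{theorem}

The idea is that a large jump is displaced by a random amount in finite dimension, and by the mean of that amount in the free limit. The free half of this statement is the following lemma. Its upper bound follows the scheme of truncation and rank comparison in \cite[Section 3.2]{Kit}, but we need the exact displacement.

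\begin{lemma}\label{lem:free}
Let $\mu$ be infinitely divisible on $\R$ with finite variance, mean $m$ and L\'evy measure $\nu$. For every $\varepsilon>0$ and all large $y$,
\[
\overline{\Lambda(\mu)}(y+m+\varepsilon)\le\bn(y),\qquad\overline{\Lambda(\mu)}(y+m-\varepsilon)\ge(1-\varepsilon)\bn(y).
\]
\end{lemma}

\begin{proof}
Let $y\ge1$ and $q=\bn(y)<1$. Realize $\Lambda(\mu)$ as the law of $Z+B$, with $Z,B$ free with respect to a trace $\tau$. Here $B$ is compound free Poisson with L\'evy measure $\nu|_{(y,\infty)}$, and $Z$ has Voiculescu transform
\[
\phi(z)=m_y+\int_{(-\infty,y]}\frac{\varsigma(da)}{z-a},\qquad m_y=m-\int_{(y,\infty)}a\,\nu(da).
\]
The finite measure $\varsigma$ is $a^2\nu(da)$ plus an atom at $0$ equal to the Gaussian variance. By (A5), the range projection $\Pi$ of $B$ has trace $q$, and $B\ge y(1-\sqrt q)^2\Pi$.

Let $w=y+\varepsilon/2$. Splitting the integral at $y/2$ shows that $\int_{(-\infty,y]}(w-a)^{-j}\varsigma(da)\to0$ as $y\to\infty$, for $j=1,2$. So, for large $y$, the function $h(z)=z+\phi(z)$ has positive derivative on $[w,\infty)$ and maps the quadrant $\{\Re z>w,\ \Im z>0\}$ into the upper half-plane. By analytic continuation, the Cauchy transform $G$ of $Z$ satisfies $G(h(z))=1/z$ on this quadrant. Hence $G$ extends analytically, with real values, to $(h(w),\infty)$. By Stieltjes inversion, $Z\le h(w)=y+m+\varepsilon/2+o(1)$. The first inequality now follows from the rank inequality in (A5).

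By freeness, $\tau\big((\Pi(Z-m_y)\Pi)^2\big)=q^2\operatorname{Var}Z\le q^2\varsigma(\R)$. So there is a projection $\Pi'\le\Pi$, of trace at least $q-4q^2\varsigma(\R)/\varepsilon^2$, such that
\[
\Pi'(Z+B)\Pi'\ge\big(y(1-\sqrt q)^2+m_y-\varepsilon/2\big)\Pi'.
\]
Since $y\sqrt q\to0$ and $m_y\to m$, the min-max principle in (A5) gives the second inequality.
\end{proof}

The next lemma is a Liouville argument of Choquet--Deny type. It shows that the random displacement cannot be imitated by its mean unless the tail is insensitive to both.

\begin{lemma}\label{lem:liouville}
Let $\bn>0$, let $D$ be a nonconstant random variable with finite mean $m$, and let the events $B_x$ increase to an event of probability one as $x\to\infty$. If
\[
\E\big[\bn(x-D);B_x\big]\le(1+o(1))\,\bn(x-m-\varepsilon)\qquad\text{for every }\varepsilon>0,
\]
then $\nu\in\cL$.
\end{lemma}

\begin{proof}
Let $Z=D-m$, and choose $c>0$ with $\Pp(Z>2c)>0$. The hypothesis with $\varepsilon=c$ gives $\bn(x-c)=O(\bn(x))$. Let $x_n\to\infty$. By Helly's theorem, along a subsequence, $\bn(x_n+y)/\bn(x_n)$ converges for every $y$ to a finite nonincreasing function $f(y)$ with $f(0)=1$. Fatou's lemma gives $\E f(y+2\varepsilon-Z)\le f(y+\varepsilon)$. Letting $\varepsilon\downarrow0$, the function $g(y)=f(y+)$ satisfies $\E g(y-Z)\le g(y)$.

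Let $(S_j)$ be a random walk with steps distributed as $-Z$. Then $g(S_j)$ is a nonnegative supermartingale, so it converges almost surely. A nondegenerate walk with mean zero has $\limsup S_j=\infty$ and $\liminf S_j=-\infty$. As $g$ is monotone, it must be constant. Thus $f\equiv1$. Since $(x_n)$ was arbitrary, $\nu\in\cL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BP}]
If the support of $\nu$ is bounded above, then so is that of $\Lambda(\mu)$ by Lemma~\ref{lem:free}, and $\mu$ is not subexponential by Theorem~\ref{thm:classical}. Both sides of (1) then fail. So assume that $\bn>0$.

If $\nu\in\cL$, Lemma~\ref{lem:free} gives $\overline{\Lambda(\mu)}\sim\bn$, and the two assertions follow from Theorems~\ref{thm:classical} and~\ref{thm:finite}. The conditions on the right of (1) and (2) imply $\nu\in\cL$. It remains to show that the tail equivalences on the left do so as well.

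In (1), let $D$ be the value at time $1$ of the L\'evy process generated by $\mu$. Let $B_x$ be the event that $D\le x/2$ and no jump up to time $1$ exceeds $x/2$. For $x>2$, count the jumps $b>x/2$ whose removal leaves a path in $B_x$ with terminal value greater than $x-b$. There is at most one, and if there is one then $D>x$. By the Mecke formula,
\[
\bmu(x)\ge\E[\bn(x-D);B_x].
\]
In (2), let $D$ be the first diagonal entry of $M_N$, and let $B_x=\{\|M_N\|\le x/2\}$. Since $\|A+buu^*\|\ge b+u^*Au$, the same count, together with unitary invariance, gives
\[
N\bmu_N(x)\ge\Pp(\|M_N\|>x)\ge N\,\E[\bn(x-D);B_x].
\]
In both cases $D$ is nonconstant and has the same mean as $\mu$. Tail equivalence and the upper bound of Lemma~\ref{lem:free} now yield the hypothesis of Lemma~\ref{lem:liouville}. Hence $\nu\in\cL$.
\end{proof}

\section{Some corollaries}\label{sec:cors}

We first show that the conditions found above are all different.

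\begin{corollary}\label{cor:strict}
We have $\cS_1\subsetneq\cS_2\subsetneq\cdots$ and $\bigcup_N\cS_N\subsetneq\cL$. Moreover, each of the following occurs for some finite L\'evy measure $\nu$ on $(1,\infty)$ with all moments finite.
\begin{enumerate}
\item For a prescribed integer $n\ge1$, $\bmu_N\sim\bn$ holds exactly for $n<N\le\infty$.
\item $\bmu_N\sim\bn$ holds only for $N=\infty$.
\item $\bmu_N\sim\bn$ holds for every $1\le N\le\infty$, but not uniformly in $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $k\ge10$ let $y_k=2^{k^2}$ and $\varepsilon_k=1/k$. Starting from a small $p_{10}>0$, define in the three cases
\[
(p_k',p_{k+1})=\big(p_k^{3/2},\,p_k^2\varepsilon_k^{n-1/2}\big),\qquad\big(p_k^{3/2},\,p_k^3\big),\qquad\big(kp_k^2,\,kp_k^2\big),
\]
respectively. By induction $p_k^3\le p_{k+1}\le p_k'\le p_k^{3/2}$. Let $\bn=p_{10}$ on $[0,y_{10}]$, and let $\bn$ take the values $p_k,p_k',p_k',p_{k+1}$ at the points
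\[
y_k,\qquad(1+\varepsilon_k)y_k,\qquad(2-2\varepsilon_k)y_k,\qquad(2-\varepsilon_k)y_k,
\]
with $\log\bn$ linear between consecutive prescribed points. Write $U_k=[y_k,(1+\varepsilon_k)y_k]$, so that $\nu(U_k)\sim p_k$.

Since $p_k$ decays doubly exponentially, all moments are finite. On $[2y_{k-1},y_{k+1}]$ the slope of $\log\bn$ is $O(k3^k/y_k)=o(1/y_{k-1})$. So $\nu\in\cL$, and $\bmu_\infty\sim\bn$ by Lemma~\ref{lem:free}. For the same reason, if $N$ is fixed and $y_k\le x<y_{k+1}$, the pairs with $a\wedge b\le2y_{k-1}$ contribute $o(\bn(x))$ to $J_N(x)$. The other pairs lie in $[y_k,2y_k]^2$, which has mass at most $p_k^2$.

In cases (1) and (2), at $x=(2-\varepsilon_k)y_k$ formula \eqref{eq:kernel} gives $k_N\ge\varepsilon_k^{N-1}$ on $U_k^2$, while $\bn(x)=p_{k+1}$. Thus $\nu\notin\cS_n$ in case (1), and $\nu$ lies in no $\cS_N$ in case (2).

We check that $\nu\in\cS_{n+1}$ in case (1). For $x\le(2-2\varepsilon_k)y_k$ we have $\bn(x)\ge p_k^{3/2}$, so a mass $p_k^2$ is negligible. For larger $x$ we have $k_{n+1}\le(12\varepsilon_k)^n$ on $U_k^2$, and the rest of $[y_k,2y_k]^2$ has mass at most $2p_k^{5/2}$. Both contributions are $o(p_{k+1})$.

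In case (3), $p_k^2=o(p_{k+1})$, so $\nu\in\cS_1$. But for $x=(1+2\varepsilon_k)y_k$ and $N=k^2$ we have $k_N\ge(1-4/k^2)^{k^2}$ on $U_k^2$. Hence $J_N(x)\ge ck^2p_k^2=ck\,\bn(x)$ with $c>0$. Theorems~\ref{thm:finite} and~\ref{thm:uniform} complete the proof.
\end{proof}

The usual heavy tailed laws satisfy the uniform condition.

\begin{example}
Let $\nu\in\cL$ and $g(a)=\sup_{x\ge2a}\bn(x-a)/\bn(x)$. By \eqref{eq:kup},
\[
\sup_NJ_N(x)\le4\int_{(1,x/2]}a^2\,\nu(x-a,x]\,\nu(da)+x^2\bn(x/2)^2 .
\]
By dominated convergence, condition (2) of Theorem~\ref{thm:uniform} holds with $N_0=1$ whenever $\int_1^\infty a^2g(a)\nu(da)<\infty$ and $x^2\bn(x/2)^2=o(\bn(x))$. For a Weibull tail $\bn(x)\sim ce^{-x^\beta}$ with $0<\beta<1$, we have $g(a)\le C\exp\{(2^\beta-1)a^\beta\}$. For a lognormal tail, $g$ grows at most polynomially. Both conditions hold in each case, so $\bmu_N\sim\bn$ uniformly in $1\le N\le\infty$.\qed
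\end{example}

The next corollary contains the classical and the free tail equivalence discussed in \cite{CCH} as its two extreme cases.

\begin{corollary}\label{cor:rv}
Let $\mu$ be infinitely divisible on $[0,\infty)$. If $\bn$ is regularly varying of index $-\alpha\le0$, then $\bmu_N\sim\bn$ uniformly in $1\le N\le\infty$.
\end{corollary}

\begin{proof}
By \eqref{eq:port} it is enough to treat finite $N$. The lower bound is \eqref{eq:gram} with $h=\varepsilon x$, followed by $\varepsilon\downarrow0$. By (A1) and Lemma~\ref{lem:exterior} with $k=1$,
\begin{equation}\label{eq:FN}
\bmu_N\big((1+\varepsilon)y+\eta'\big)\le\bn(y)+\exp\Big\{-\theta(1+\varepsilon)y+\int_{(0,y]}(e^{\theta a}-1)\,\nu(da)\Big\}.
\end{equation}
If $\alpha>0$, take $\theta=ry^{-1}\log y$ with $\alpha/(1+\varepsilon)<r<\alpha$. The integral stays bounded, because $e^{\theta a}\le a^r$ for $e\le a\le y$. If $\alpha=0$, take $e^{\theta y}=1/\bn(y)$. By convexity the integral is at most $(y\bn(y))^{-1}\int_0^y\bn(a)\,da$, which is bounded by Karamata's theorem. In both cases the last term of \eqref{eq:FN} is $o(\bn(y))$. Now let $\varepsilon\downarrow0$.
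\end{proof}

\begin{example}
Let $W_N=X^*X/N$, where $X$ is an $N\times N$ standard complex Gaussian matrix. Let $Y_N$ be diagonal and independent of $X$, with independent nonnegative entries of law $\rho$, where $\overline\rho$ is regularly varying of index $-\alpha<0$. It is shown in \cite{CCH} that the limiting spectral distribution of $W_NY_N$ has the tail of $\rho$. In fact,
\[
\frac1N\,\E\,\#\{\text{eigenvalues of }W_NY_N\text{ above }x\}\sim\frac{\Gamma(N+\alpha)}{N^\alpha\Gamma(N)}\,\overline\rho(x)\qquad\text{uniformly in }N\ge1 .
\]
Indeed, $W_NY_N$ has the spectrum of $XY_NX^*/N=\sum_{i\le N}x_iP_i$. The $x_i$ are independent, and their law $\nu_N$ is that of a $\rho$-distributed variable times an independent gamma variable $G_N$ of shape $N$ and mean $1$. Potter's bounds and $\sup_N\E G_N^{\alpha+2}<\infty$ give $\bn_N\sim\E G_N^\alpha\;\overline\rho$ uniformly in $N$, as in Breiman's lemma. The proofs of \eqref{eq:gram} and \eqref{eq:FN} apply to these $N$ summands with $\nu=\nu_N$, since $N(N-1)\le N^2$ and $(1+c/N)^N\le e^c$. Finally, $\sup_N\int a^r\nu_N(da)<\infty$ for $0<r<\alpha$, so the proof of Corollary~\ref{cor:rv} gives the claim.\qed
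\end{example}

The last example shows that the variance in Theorem~\ref{thm:BP} cannot be replaced by a moment of lower order.

\begin{example}\label{ex:variance}
Let $1<\alpha<2$, and let $\nu$ spread the mass $4^{-\alpha k}$ uniformly over $[4^k,4^k+k]$, for each $k\ge1$. Then $\nu\in\cL$ and $\bn(x/2)=O(\bn(x))$, so $\nu$ is subexponential by (A4). The compound Poisson law $\mu$ with L\'evy measure $\nu$ is therefore subexponential and satisfies $\bmu\sim\bn$. It has all moments of order less than $\alpha$.

Put $q=\bn(4^k)$. By (A5), $\Lambda(\mu)$ stochastically dominates the Marchenko--Pastur law $\mathrm{MP}_q$ dilated by $4^k$. Since $k4^{-k}=o(\sqrt q)$, the density in (A5) gives $\mathrm{MP}_q(1+k4^{-k},\infty)\sim q/2$. On the other hand $\bn(4^k+k)=4^{-\alpha}q<q/4$. Hence $\limsup\overline{\Lambda(\mu)}(x)/\bmu(x)\ge2$.\qed
\end{example}

\section{Appendix}

Besides the Mecke formula for Poisson processes \cite[Chapter 4]{LP}, the following standard facts were used.

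\medskip\noindent\textbf{(A1)} For Hermitian matrices, $n(x;A)$ is nondecreasing in $A$, and $n(x+y;A+B)\le n(x;A)+n(y;B)$; see \cite{Bha}. In particular, for $a>0$ and a unit vector $u$, the difference $n(y;A+auu^*)-n(y;A)$ is $0$ or $1$. If $y$ is an eigenvalue of neither matrix, it equals $1$ exactly when $a\,u^*(y-A)^{-1}u>1$. This follows by comparing signs in $\det(y-A-auu^*)=\det(y-A)(1-a\,u^*(y-A)^{-1}u)$.

\medskip\noindent\textbf{(A2)} (Golden--Thompson; see \cite{Bha}.) $\Tr e^{A+B}\le\Tr e^Ae^B$ for Hermitian $A,B$.

\medskip\noindent\textbf{(A3)} (Boole \cite{Boole}.) For $c>0$ and finitely many $c_j>0$, $\lambda_j\in\R$, the set $\{y\in\R:\sum_jc_j/(y-\lambda_j)>c\}$ has Lebesgue measure $\sum_jc_j/c$.

\medskip\noindent\textbf{(A4)} (See \cite{FKZ}.) If $H\in\cL$ is a probability measure and $c>0$, there is $C$ with $\bH(x-y)\le Ce^{cy}\bH(x)$ for all $x\in\R$ and $y\ge0$. If also $\bH(x/2)=O(\bH(x))$, then $H$ is subexponential.

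\medskip\noindent\textbf{(A5)} (See \cite{BV,NS} and \cite[Section 2]{Kit}.) The first sentence of (A1) holds for selfadjoint operators affiliated with a finite von Neumann algebra, with $n(x;A)$ replaced by $\tau(\one_{(x,\infty)}(A))$. If $\Pi$ is a projection and $\Pi A\Pi\ge c\Pi$, then $\tau(\one_{[c,\infty)}(A))\ge\tau(\Pi)$. For $0<q<1$, the law $\mathrm{MP}_q$ has mass $1-q$ at $0$ and density $\sqrt{4q-(v-1-q)^2}/(2\pi v)$ on $[(1-\sqrt q)^2,(1+\sqrt q)^2]$. A compound free Poisson law whose L\'evy measure $\rho$ has mass $q$ is the law of $sbs$, where $s$ is standard semicircular and free from $b$, and $b$ has law $(1-q)\delta_0+\rho$. Consequently, if $\rho$ is carried by $[y,\infty)$ with $y>0$, this law has mass $1-q$ at $0$ and stochastically dominates $\mathrm{MP}_q$ dilated by $y$.

\end{document}
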